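# Augmentation versus preconditioning in restarted minimal residual methods: beyond the first cycle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eiermann, Ernst and Schneider proved that, over one cycle of a minimal residual method, augmenting by an exactly invariant subspace $\mathscr U$ is at least as good as preconditioning by inversion on $\mathscr U$. We show that this ordering fails from the second cycle on. In our examples $\mathscr U$ is fixed, arithmetic is exact, the initial residual is orthogonal to $\mathscr U$, and the section $T$ of the matrix onto $\mathscr U^\perp$ is Hermitian. For every restart length $m$, the preconditioned method can terminate in two cycles for all such residuals while the worst-case convergence factor of the augmented method is arbitrarily close to one. We then let $m\ge2$, let $T$ have exactly $m+1$ distinct eigenvalues including $1$, and couple $\mathscr U$ only to the eigenvector of one other, simple, eigenvalue. In this family we determine exactly when the preconditioned method converges *superlinearly* for almost every initial residual. Arbitrarily weak coupling can suffice, whereas the augmented method converges exactly linearly for almost every initial residual.

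*MSC:* 65F10

*Keywords:* GMRES($m$); Augmented Krylov subspace methods; Deflation; Superlinear convergence; Small divisors

## 1. Introduction

The restarted GMRES method, GMRES($m$), approaches the solution of

$$Ax=b,\qquad A\text{ nonsingular},\tag{1}$$

in cycles, each of which minimizes the residual over a Krylov space of dimension $m$. A known invariant subspace $\mathscr U$ of $A$ can be exploited in two ways. Morgan [14] adds it to the correction space of every cycle. Erhel et al. [9] and Baglama et al. [2] use it to build a preconditioner. Eiermann, Ernst and Schneider [6, Theorem 4.6] showed that, from a common starting residual, one cycle of the first method leaves a residual no larger than one cycle of the second. After a restart the two methods work on different residuals, and this theorem no longer applies.

It is known that an advantage gained in one cycle may be lost later. In [6, Section 4.2] and in Embree [7], shorter cycles overtake longer ones. Vecharynski and Langou [16] and Duintjer Tebbens and Meurant [5] prescribe the residual norms of finitely many cycles. These results concern selected right-hand sides. They leave open whether augmentation remains the better strategy in the worst case, or for typical data.

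For normal matrices, the ratio of successive residual norms of GMRES($m$) is nondecreasing [15], so an iteration which does not terminate converges at best linearly. The limiting behavior in the Hermitian case is described by Zhuk [18] and Colbrook et al. [4]. Embree et al. [8] showed that changing the inner product can break the repetitive pattern of the cycles. A discontinuity of the asymptotic factor was recently found for nonlinear GMRES in two dimensions [1]. We know of no earlier example in which GMRES($m$), with $m$ and the matrix fixed, converges superlinearly without terminating for almost every initial residual.

Our aim is to show that the comparison in [6] extends to restarts neither in the worst case nor for typical data. The cause is the off-diagonal block of $A$, which augmentation removes and the preconditioner retains. This block cannot help in the first cycle, but later it can turn linear into superlinear convergence.

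Section 2 fixes the setting and records a qualitative part of the comparison which survives restarting. Section 3 reverses the worst-case ordering for positive definite sections with any number of eigenvalues greater than $m$. Section 4 treats sections with $m+1$ eigenvalues and a coupling of rank one. It contains our main result, Theorem 4.5, a necessary and sufficient condition for superlinear convergence in that family.

## 2. The two restarted methods

### 2.1. Definitions and basic facts

We work in a finite-dimensional real or complex inner product space. Let $\mathscr U$ be $A$-invariant and $\mathscr T=\mathscr U^\perp$. With respect to $\mathscr U\oplus\mathscr T$ we write

$$A=\begin{bmatrix}A_U&C\\O&T\end{bmatrix},\qquad M=\begin{bmatrix}A_U&O\\O&I\end{bmatrix},\qquad B:=AM^{-1}=\begin{bmatrix}I&C\\O&T\end{bmatrix}.\tag{2}$$

A cycle of the *augmented method* replaces $r$ by the shortest vector in $r+A(\mathscr U+\mathscr K_m(A,r))$. The *preconditioned method* is GMRES($m$) applied to $B$. Its cycle replaces $r$ by the shortest vector $p(B)r$ with $\deg p\le m$ and $p(0)=1$. The residuals after $k$ cycles are denoted by $r_k^{\rm aug}$ and $r_k^{\rm pre}$.

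Unless stated otherwise, $r_0\in\mathscr T$. As observed in [6], one solve with $A_U$ achieves this. "Almost every" refers to Lebesgue measure on $\mathscr T$, and *superlinear* means $\|r_k\|^{1/k}\to0$.

We use two results of [6]. By Lemma 4.3 there, the $r_k^{\rm aug}$ are the residuals of GMRES($m$) applied to $T$ and $r_0$. By Theorem 4.6 there,

$$\|r_1^{\rm aug}\|\le\|r_1^{\rm pre}\|.\tag{3}$$

The two sequences coincide if $C=O$. Neither depends on $A_U$, so when comparing them we may always let $\mathscr U$ belong to the eigenvalues of smallest modulus.

The residual after one cycle of GMRES($m$) depends continuously on the nonsingular matrix and the starting residual. Indeed, if the Krylov space has dimension $m$, the least-squares problem has full rank. Otherwise an admissible polynomial annihilates the starting residual, and that polynomial gives small residuals for nearby data.

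**Proposition 2.1.** *If $r_k^{\rm pre}\to0$ for every $r_0\in\mathscr T$, then there is a $\rho<1$ with $\|r_k^{\rm aug}\|\le\rho^k\|r_0\|$ for all $k$ and all $r_0\in\mathscr T$.*

**Proof.** For $r_0\neq0$ we have $\|r_1^{\rm pre}\|<\|r_0\|$, since otherwise every cycle would return $r_0$. By (3) and compactness, the maximum $\rho$ of $\|r_1^{\rm aug}\|$ over the unit sphere of $\mathscr T$ is less than one. All augmented residuals lie in $\mathscr T$, so this bound applies to every cycle. □

Corollary 3.2 will show that $\rho$ admits no bound below one in terms of the speed of the preconditioned method over two or more cycles.

### 2.2. Cycles on $m+1$ eigenvectors

For distinct nonzero real numbers $\lambda_0,\dots,\lambda_m$, Lagrange interpolation gives

$$\sum_{i=0}^m\ell_i\,p(\lambda_i)=p(0)\quad(\deg p\le m),\qquad \ell_i:=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i}\ne0.\tag{4}$$

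The next lemma is a form of the known description of the penultimate GMRES step (cf. [13,17]).

**Lemma 2.2.** *Let $V=[v_0\cdots v_m]$ consist of eigenvectors of a nonsingular matrix $F$ for $\lambda_0,\dots,\lambda_m$, and let $G=V^*V$ be real. Apply one cycle of GMRES($m$) to $F$ and $r=V\xi$, $\xi\in\mathbb R^{m+1}$. If an entry of $\xi$ vanishes, the result is $0$. Otherwise it is $V\xi'/\|V\xi'\|^2$, where*

$$\xi'=G^{-1}[\ell_0/\xi_0,\dots,\ell_m/\xi_m]^{\rm T}.\tag{5}$$

**Proof.** In the first case an admissible polynomial vanishes at all eigenvalues present in $r$. In the second, $p\mapsto p(F)r$ maps the polynomials of degree at most $m$ bijectively onto the range of $V$, and $(p(F)r,V\xi')=p(0)$ by (4). The admissible residuals thus form the hyperplane $(y,V\xi')=1$ in that range. Its shortest element is $V\xi'/\|V\xi'\|^2$. □

Let $r_0=V\xi^{(0)}$ and $\xi^{(k+1)}=(\xi^{(k)})'$. The map (5) is homogeneous of degree $-1$. Hence, as long as no zero entry has occurred, $r_k$ is a real multiple of $V\xi^{(k)}$ and

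$$\frac{\|r_k\|}{\|r_{k+1}\|}=\|V\xi^{(k)}\|\,\|V\xi^{(k+1)}\|.\tag{6}$$

Suppose that $T$ is Hermitian and $r_0=t_0+\dots+t_m$, with $Tt_i=\lambda_it_i$ and $\tau_i:=\|t_i\|>0$. Then we may take $G=I$, and $\xi^{(k+2)}=\xi^{(k)}$. This gives the known geometric decay (cf. [3,15])

$$\|r_k^{\rm aug}\|=\rho(r_0)^k\|r_0\|,\qquad \rho(r_0)=\Big(\sum_i\tau_i^2\Big)^{-1/2}\Big(\sum_i\frac{\ell_i^2}{\tau_i^2}\Big)^{-1/2}>0.\tag{7}$$

The largest value of $\rho(r_0)$ is $1/\sum_i|\ell_i|$, attained for $\tau_i^2=|\ell_i|$.

## 3. Reversal in the worst case

### 3.1. A coupling which removes the largest eigenvalue

For a finite set $\Lambda\subset(0,\infty)$ let

$$E_m(\Lambda):=\min\Big\{\max_{\lambda\in\Lambda}|p(\lambda)|:\deg p\le m,\ p(0)=1\Big\}.$$

We let the largest eigenvalue of $T$ be $1$. This corresponds to the scaling in [9], where the deflated eigenvalues are moved to the top of the spectrum. The block $C$ below is the one used in dilating a positive contraction to an orthogonal projection. It exists whenever $\dim\mathscr U\ge\operatorname{rank}(I-T)$.

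**Theorem 3.1.** *Let $T$ be Hermitian positive definite with spectrum $\Lambda$, $\max\Lambda=1$, and let $C^*C=T-T^2$. Then, for $1\le m<|\Lambda|$ and every $r_0\in\mathscr T$,*

$$\|r_{k+1}^{\rm pre}\|\le E_m(\Lambda\setminus\{1\})\,\|r_k^{\rm pre}\|\qquad(k\ge1).\tag{8}$$

*On the other hand, some nonzero $r_0\in\mathscr T$ gives $\|r_k^{\rm aug}\|=E_m(\Lambda)^k\|r_0\|$ for all $k$, and $E_m(\Lambda)>E_m(\Lambda\setminus\{1\})$.*

**Proof.** The range $\mathscr R$ of $I-B$ is $B$-invariant. It equals $(I-B)\mathscr T$, because $I-B$ vanishes on $\mathscr U$. For $t,t'\in\mathscr T$,

$$((I-B)t,Bt')=((T-T^2-C^*C)t,t')=0,$$

so $Br_0\perp\mathscr R$. The admissible polynomials are $p(\zeta)=a\zeta+(1-\zeta)q(\zeta)$, with $a$ arbitrary, $\deg q\le m-1$ and $q(0)=1$. For these,

$$\|p(B)r_0\|^2=|a|^2\|Br_0\|^2+\|(I-B)q(B)r_0\|^2.$$

The minimum is attained with $a=0$. Hence $r_k^{\rm pre}\in\mathscr R$ for all $k\ge1$.

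For $t\in\mathscr T$ we have $p(B)(I-B)t=(I-B)p(T)t$ and $\|(I-B)t\|=\|(I-T)^{1/2}t\|$. Therefore

$$\|p(B)(I-B)t\|=\|p(T)(I-T)^{1/2}t\|\le\max_{\Lambda\setminus\{1\}}|p|\;\|(I-B)t\|,$$

which proves (8).

By Chebyshev's alternation theorem, the real polynomial $p$ attaining $E_m(\Lambda)>0$ takes the values $\pm E_m(\Lambda)$ alternately at $m+1$ points of $\Lambda$. The numbers $\ell_i$ belonging to these points also alternate in sign, so (4) gives $E_m(\Lambda)=1/\sum|\ell_i|$. Now (7) provides the required $r_0$.

If $E_m(\Lambda\setminus\{1\})=E_m(\Lambda)$, then $p$ would also be optimal on $\Lambda\setminus\{1\}$ and would alternate at $m+1$ points of that set. All its zeros would lie to the left of the last such point. This would force $|p(1)|>E_m(\Lambda)$, a contradiction. □

**Corollary 3.2.** *For every $m\ge1$ and $0<\varepsilon<1$ there is a matrix (2), with $T$ Hermitian positive definite, $\|T\|=1$ and $\|C\|\le\varepsilon$, such that*

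$$r_2^{\rm pre}=0\quad\text{for every }r_0\in\mathscr T,$$

*whereas $\|r_k^{\rm aug}\|\ge(1-\varepsilon)^k\|r_0\|$ for all $k$ on a nonempty open subset of $\mathscr T$.*

**Proof.** Take $T=\operatorname{diag}(1,\delta,\dots,\delta^m)$ in Theorem 3.1. Then $E_m(\Lambda\setminus\{1\})=0$ and $\|C\|^2\le\delta$. As $\delta\to0$, the number $\ell_m$ belonging to $\delta^m$ tends to $1$ and the other $\ell_i$ tend to $0$. The assertion follows from (7). □

The failure over two cycles is stable. By continuity and compactness, for each $\varepsilon>0$ there is a nonempty open set of block triangular matrices (2) for which $\|r_2^{\rm pre}\|\le\varepsilon$ for all unit vectors $r_0\in\mathscr T$, while $\|r_2^{\rm aug}\|\ge1-\varepsilon$ for some.

### 3.2. Comparison with plain restarting

Inequality (3) remains true if the preconditioner is omitted, because augmentation enlarges the correction space. In this comparison all eigenvalues of $T$ can be removed in turn. We adapt the construction of Greenbaum et al. [11] to a whole subspace of right-hand sides. For a single right-hand side, systems on which restarted and full GMRES agree appear in [5].

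**Proposition 3.3.** *Let $T$ be Hermitian positive definite with $d\ge2$ distinct eigenvalues. There is a matrix $A$ as in (2), with this $T$, on which plain GMRES($m$) terminates within $\lceil d/m\rceil$ cycles for every $m$ and every $r_0\in\mathscr T$.*

**Proof.** Let $\sigma_1>\dots>\sigma_d$ be the eigenvalues and $\pi_k(\zeta)=\prod_{j\le k}(1-\zeta/\sigma_j)$. Fix $\lambda=\sigma_i$, so that $1=\pi_0(\lambda)>\dots>\pi_i(\lambda)=0$. In an $i$-dimensional space with orthonormal basis $e_1,\dots,e_i$ put

$$y_k=\sum_{j=k+1}^i\sqrt{\pi_{j-1}(\lambda)-\pi_j(\lambda)}\;e_j,\qquad A_\lambda y_{k-1}:=\sigma_k(y_{k-1}-y_k)\quad(1\le k\le i).$$

The vectors $y_0,\dots,y_{i-1}$ form a basis, and $A_\lambda$ is nonsingular. Moreover, $\pi_k(A_\lambda)y_0=y_k$ and $(y_k,y_0)=\pi_k(\lambda)$ for $0\le k\le d$. It follows that $(A_\lambda y_{k-1},y_0)=\lambda(y_{k-1},y_0)$, that is, $A_\lambda^*y_0=\lambda y_0$.

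Let $A$ be the orthogonal sum of these blocks, one for each vector of an orthonormal eigenbasis of $T$. Identify each such vector with the $y_0$ of its block. Then $A$ has the form (2).

For $r_0\in\mathscr T$ and $k\le d$, the space $A\mathscr K_k(A,r_0)$ is spanned by the vectors $(\pi_{j-1}-\pi_j)(A)r_0$, $j\le k$. In every block these involve only $e_1,\dots,e_k$, so they are orthogonal to $\pi_k(A)r_0$. The latter is therefore the residual of full GMRES. Since $\pi_k$ divides $\pi_{k'}$ for $k\le k'$, each restarted cycle reproduces this residual. Finally, $\pi_d(A)r_0=0$. □

For the same matrix, the augmented method never terminates if $r_0$ has components in more than $m$ eigenspaces of $T$. Its first ratio of residual norms is then positive, and the later ratios are no smaller [15].

## 4. Couplings of rank one

We return to the preconditioner (2). Throughout this section we assume:

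**(H)** $T$ is Hermitian with exactly $m+1$ distinct eigenvalues $\lambda_0=1,\lambda_1,\dots,\lambda_m$, listed in any order. The eigenvalue $\lambda_1$ is simple, with unit eigenvector $w$, and $C=\gamma uw^*$ with a unit vector $u\in\mathscr U$ and $\gamma\ge0$.

The augmented method then obeys (7) for almost every $r_0$, whatever the value of $\gamma$. We measure the coupling by

$$\chi:=\frac{\gamma}{\lambda_1-1},\qquad \nu:=\frac{\chi^2}{1+\chi^2}\in[0,1).$$

### 4.1. Reduction to a map of the plane

Let $\nu>0$ and write $r_0=\sum t_i$, with $Tt_i=\lambda_it_i$, $\tau_i=\|t_i\|$ and $t_1=aw$. The components of $r_0$ in the eigenspaces of $B$ are

$$f_0=t_0-a\chi u,\qquad f_1=t_1+a\chi u,\qquad f_i=t_i\quad(i\ge2).$$

If one of them vanishes, then $r_1^{\rm pre}=0$. Otherwise we apply Lemma 2.2 with $v_i=f_i/\|f_i\|$ and $\xi_i^{(0)}=\|f_i\|$. Since $(f_0,f_1)=-\chi^2\tau_1^2=-\nu\|f_1\|^2$, the Gram matrix is

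$$G=\begin{bmatrix}1&-c\\-c&1\end{bmatrix}\oplus I,\qquad c=\nu\frac{\|f_1\|}{\|f_0\|}=\Big(\frac{\nu\chi^2}{\chi^2+\tau_0^2/\tau_1^2}\Big)^{1/2}.\tag{9}$$

The map $\tau_0/\tau_1\mapsto c$ is a diffeomorphism of $(0,\infty)$ onto $(0,\sqrt\nu)$. Thus a null set of values of $c$ corresponds to a null set of vectors $r_0$.

Under (5), each entry $\xi_i^{(k)}$ with $i\ge2$ alternates between $\tau_i$ and $\ell_i/\tau_i$. The first two entries $s=[\xi_0,\xi_1]^{\rm T}$ evolve independently of the others:

$$s'=\frac{Ns}{(1-c^2)\xi_0\xi_1},\qquad N=\begin{bmatrix}c\ell_1&\ell_0\\ \ell_1&c\ell_0\end{bmatrix}.\tag{10}$$

We denote the iterates by $s_k$. By (9), $s_k$ is parallel to $N^k[\nu,c]^{\rm T}$, and the method terminates if and only if one of these vectors has a zero entry. We note that

$$\operatorname{tr}N=c(\ell_0+\ell_1),\qquad \det N=-(1-c^2)\ell_0\ell_1,$$

$$\Delta:=(\operatorname{tr}N)^2-4\det N=c^2(\ell_0-\ell_1)^2+4\ell_0\ell_1.\tag{11}$$

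**Proposition 4.1.** *Assume (H) and $\nu>0$. If $\ell_0+\nu\ell_1=0$, then $r_2^{\rm pre}=0$ for every $r_0\in\mathscr T$. Otherwise the preconditioned method terminates only on a null set.*

**Proof.** We have

$$N[\nu,c]^{\rm T}=[\,c(\ell_0+\nu\ell_1),\ \nu\ell_1+c^2\ell_0\,]^{\rm T},$$

which gives the first assertion. Now let $\ell_0+\nu\ell_1\neq0$.

If $\ell_0+\ell_1=0$, both entries above are nonzero for $0<c<\sqrt\nu$, and $N^2$ is a nonzero multiple of $I$. Hence no zero entry ever occurs.

If $\ell_0+\ell_1\ne0$, both entries of $N^k[\nu,c]^{\rm T}$, $k\ge1$, are polynomials in $c$ whose value at $c=1$ is $(\ell_0+\ell_1)^{k-1}(\ell_0+\nu\ell_1)\ne0$. Only countably many values of $c$ therefore lead to termination. □

From (4),

$$-\frac{\ell_0}{\ell_1}=\lambda_1\prod_{j\ge2}\frac{\lambda_1-\lambda_j}{1-\lambda_j}.\tag{12}$$

For $\lambda_i=\delta^i$ this number lies in $(0,\delta]$. Choosing it as $\nu$ shows that Corollary 3.2 holds already with $\dim\mathscr U=1$.

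Fix any Euclidean norm $|\cdot|$ on $\mathbb R^2$. For a nonterminating iteration put $z_k=\log|s_k|$. Then (10) gives

$$z_k+z_{k+1}=g(s_k),\qquad g(s):=\log\frac{|s|\,|Ns|}{(1-c^2)|\xi_0\xi_1|}.\tag{13}$$

The function $g$ depends only on the line through $s$. It is bounded below and is smooth away from the coordinate axes.

**Lemma 4.2.** *Let $m\ge2$. A nonterminating iteration converges superlinearly if and only if $K^{-1}\sum_{k=0}^K|z_k|\to\infty$.*

**Proof.** Write $z^+=\max\{z,0\}$, and allow constants to depend on $r_0$. Since $m\ge2$, the vectors $\xi^{(k)}$ have entries besides $s_k$, and these are nonzero and of period two. Hence $\log\|V\xi^{(k)}\|=z_k^++O(1)$, and (6) yields

$$\log\frac{\|r_0\|}{\|r_K^{\rm pre}\|}=\sum_{k<K}(z_k^++z_{k+1}^+)+O(K).\tag{14}$$

Because $z_k+z_{k+1}$ is bounded below,

$$z_k^++z_{k+1}^+\le|z_k|+|z_{k+1}|\le2(z_k^++z_{k+1}^+)+O(1).$$

Summing these inequalities proves the lemma. □

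### 4.2. Two lemmata on rotations

For $\Delta<0$ the line through $s_k$ rotates, and (13) becomes a small divisor problem. The Fourier argument below is classical for skew products over rotations (cf. [10]). Passing to absolutely continuous parts lets us treat every orbit which avoids the singularities of $g$.

**Lemma 4.3.** *Let $\omega/\pi$ be irrational, let $\theta_k=\theta_0+k\omega$ avoid $0$ and $\beta$ modulo $\pi$, and let*

$$z_k+z_{k+1}=g(\theta_k),\qquad g(\theta)=\mathrm{const}-\log|\sin\theta\,\sin(\theta-\beta)|.$$

*Then*

$$\liminf_{K\to\infty}\frac1K\sum_{k=0}^K|z_k|\ \ge\ \sup_{n\ge1}\frac{|\cos n\beta|}{2n|\cos n\omega|}.\tag{15}$$

**Proof.** Suppose that the lower limit $L$ is finite. Along a subsequence of indices $K$, the signed measures $K^{-1}\sum_{k<K}z_k\delta_{\theta_k}$ on $\mathbb R/\pi\mathbb Z$ converge weak-$*$ to a measure $\sigma$ of total variation at most $L$. We may also assume $\theta_{K-1}\to\theta_*$.

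Let $\phi$ be continuous and vanish near $0$, $\beta$ and $\theta_*$. Then

$$\frac1K\sum_{k<K}g(\theta_k)\phi(\theta_k)=\frac1K\sum_{k<K}z_k\big[\phi(\theta_k)+\phi(\theta_k-\omega)\big]+\frac{z_K\phi(\theta_{K-1})-z_0\phi(\theta_0-\omega)}K.$$

The last term tends to zero along the subsequence, since eventually $\phi(\theta_{K-1})=0$. The function $g\phi$ is continuous and the $\theta_k$ are equidistributed. Hence

$$\frac1\pi\int_0^\pi g\phi\,d\theta=\int\big[\phi(\theta)+\phi(\theta-\omega)\big]\,d\sigma(\theta).$$

The sum of $\sigma$ and its translate therefore agrees with $g\,d\theta/\pi$ outside three points. If $h\,d\theta/\pi$ is the absolutely continuous part of $\sigma$, it follows that

$$h(\theta)+h(\theta+\omega)=g(\theta)\ \text{ a.e.},\qquad \frac1\pi\int_0^\pi|h|\,d\theta\le L.$$

By the expansion $-\log|2\sin\theta|=\sum_{n\ge1}n^{-1}\cos2n\theta$, the coefficient of $e^{2in\theta}$ in $g$ has modulus $|\cos n\beta|/n$. The corresponding coefficient of $h(\theta)+h(\theta+\omega)$ has modulus at most $2L|\cos n\omega|$. This proves (15). □

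In our application $\beta$ is a function of $\omega$. We must therefore exclude that the numerator in (15) is small whenever the denominator is. The proof follows the usual density argument of metric Diophantine approximation.

**Lemma 4.4.** *Let $\beta$ be a continuously differentiable function on $(0,\pi/2)$ with strictly monotone derivative. Then the supremum in (15), with $\beta=\beta(\omega)$, is infinite for almost every $\omega$.*

**Proof.** Apart from countably many points, $(0,\pi/2)$ is covered by countably many compact intervals $J$ on which $6\beta'$ takes no integer value. Fix such a $J$, and choose $\delta>0$ with

$$\operatorname{dist}(j\beta'(\omega),\mathbb Z)>2\delta\qquad(\omega\in J,\ j=1,2,3).$$

The zeros of $\cos n\omega$ are $\omega_{a,n}=\pi a/(2n)$ with $a$ odd. Call a pair $(a,n)$ with $\omega_{a,n}\in J$ *bad* if $n\beta(\omega_{a,n})/\pi$ lies within $\delta$ of $\frac12+\mathbb Z$. Call it *good* if it is not bad and $\gcd(a,2n)=1$.

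By the mean value theorem, replacing $a$ by $a+2j$ within $J$ changes $n\beta(\omega_{a,n})/\pi$ by a value of $j\beta'$. Among four consecutive odd numbers $a$, at most one therefore gives a bad pair.

Let $I\subset J$ be an interval, and consider the pairs with $R<n\le2R$ and $\omega_{a,n}\in I$. For fixed $n$, at most $n|I|/(4\pi)+O(1)$ of them are bad. By inclusion and exclusion, $\varphi(2n)|I|/\pi+O(\sqrt n)$ of them satisfy $\gcd(a,2n)=1$, where $\varphi$ is Euler's function. We have $\varphi(2n)\ge\varphi(n)$ and $\sum_{n\le R}\varphi(n)\sim3R^2/\pi^2$ [12, Theorem 330]. For large $R$, the number of good pairs is thus at least

$$\Big(\frac9{\pi^3}-\frac3{8\pi}-o(1)\Big)|I|R^2\ \ge\ \frac{|I|R^2}8.$$

The corresponding points are at least $\pi/(8R^2)$ apart.

Fix $0<\eta<1/8$. Let $S_R$ consist of those $\omega\in J$ which lie within $\eta/R^2$ of $\omega_{a,n}$ for some good pair with $R<n\le2R$. These neighborhoods are disjoint, so $|S_R\cap I|\ge\eta|I|/8$ for large $R$. The set $S$ of points lying in $S_R$ for infinitely many integers $R$ satisfies the same bound, for every $I$. By Lebesgue's density theorem, $S$ has full measure in $J$.

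For $\omega\in S_R$ and the associated $n$,

$$n|\cos n\omega|\le4\eta,\qquad |\cos n\beta(\omega)|\ge\sin\pi\delta-O(1/R).$$

The supremum in (15) is therefore at least $\sin(\pi\delta)/(8\eta)$ almost everywhere on $J$. It remains to let $\eta\to0$ along a sequence. □

### 4.3. Superlinear convergence

**Theorem 4.5.** *Assume (H) and $m\ge2$. The preconditioned method converges superlinearly for almost every $r_0\in\mathscr T$ if and only if*

$$\nu>0\qquad\text{and}\qquad(\ell_0-\ell_1)^2\,\nu\le-4\ell_0\ell_1.\tag{16}$$

*If $\ell_0+\ell_1=0$, then (16) holds for every $\gamma>0$. In that case, whenever all $\tau_i>0$,*

$$\log\|r_k^{\rm pre}\|=-\frac{k^2}4\log\mu+O(k),\qquad\mu=\frac{\nu(1-c^2)}{(1-\nu)(\nu-c^2)}>1.\tag{17}$$

**Proof.** We may assume that all $\tau_i>0$, and we distinguish three cases.

(a) Let $\nu>0$ and $\ell_0+\ell_1=0$. Then (16) holds because $\nu<1$. Two applications of (10), with $N^2=-\ell_0^2(1-c^2)I$, give

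$$s''=\frac{(1-c^2)\xi_0\xi_1}{(\xi_1-c\xi_0)(\xi_0-c\xi_1)}\,s.\tag{18}$$

For $s$ parallel to $[\nu,c]^{\rm T}$ the factor equals $\mu$, and $\mu>1/(1-\nu)$ since $0<c^2<\nu<1$. By homogeneity, $s_{2j}=\mu^js_0$ and $s_{2j+1}=\mu^{-j}s_1$. Inserting this in (14) gives (17).

(b) Let (16) hold and $\ell_0+\ell_1\ne0$. Then $\ell_0\ell_1<0$, and $\Delta<0$ because $c^2<\nu$. The quadratic form

$$\det[s,Ns]=\ell_1\xi_0^2+c(\ell_0-\ell_1)\xi_0\xi_1-\ell_0\xi_1^2$$

has discriminant $\Delta$ and is therefore definite. We take its modulus as $|s|^2$. Then $|Ns|^2=(\det N)|s|^2$ with $\det N>0$, so $N$ is a multiple of a rotation in this norm.

With a suitable orientation, $N$ turns lines through an angle $\omega\in(0,\pi/2)$. The coordinate axes enclose an angle $\beta\in(0,\pi/2)$ in the same geometry. From the eigenvalues of $N$ and the coefficients of the form,

$$\tan\omega=\frac{\sqrt{-\Delta}}{c\,|\ell_0+\ell_1|},\qquad\tan\beta=\frac{\sqrt{-\Delta}}{c\,|\ell_0-\ell_1|}.$$

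Choose the polar angle $\theta$ so that the axes lie at $0$ and $\beta$. Then $|\xi_0\xi_1|/|s|^2$ is a constant multiple of $|\sin\theta\,\sin(\theta-\beta)|$, and (13) is the recurrence of Lemma 4.3.

By (11), $c\mapsto\omega$ is smooth with nonvanishing derivative. Moreover, $\tan\beta=\kappa\tan\omega$, where $\kappa=|\ell_0+\ell_1|/|\ell_0-\ell_1|\in(0,1)$ does not depend on $c$. Hence

$$\beta'(\omega)=\frac{\kappa}{\cos^2\omega+\kappa^2\sin^2\omega}$$

is strictly increasing. By Lemma 4.4, for almost every $c$ the number $\omega/\pi$ is irrational and the supremum in (15) is infinite. For such $c$, either the iteration terminates or Lemmata 4.3 and 4.2 apply. In both cases $\|r_k^{\rm pre}\|^{1/k}\to0$.

(c) Let (16) fail. If $\nu=0$, the two methods coincide and (7) excludes superlinear convergence. If $\nu>0$, then $\ell_0+\ell_1\ne0$ and $\ell_0+\nu\ell_1\ne0$, since either equality would imply (16).

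For $c$ close to $\sqrt\nu$ we now have $\Delta>0$ and $\operatorname{tr}N\neq0$, so $N$ has real eigenvalues of different moduli. These values of $c$ occur on a nonempty open set of vectors $r_0$. By Proposition 4.1, the iteration is infinite for almost all of them.

The line through $s_k$ converges geometrically to an eigendirection of $N$. This direction is not a coordinate axis, because the off-diagonal entries of $N$ are nonzero. Hence the differences $z_{k+2}-z_k=g(s_{k+1})-g(s_k)$ are absolutely summable, and $z_k$ is bounded. By Lemma 4.2, convergence is not superlinear on a set of positive measure. □

If $T$ is positive definite and $\lambda_1$ is adjacent to $1$ in its spectrum, then $\ell_0\ell_1<0$ by (12). Together with (7), Theorem 4.5 gives the following conclusion.

**Corollary 4.6.** *Assume (H) and $m\ge2$. Let $T$ be positive definite with no eigenvalue strictly between $\lambda_1$ and $1$. Then, for every sufficiently small $\gamma>0$ and almost every $r_0\in\mathscr T$,*

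$$\lim_{k\to\infty}\left(\frac{\|r_k^{\rm pre}\|}{\|r_k^{\rm aug}\|}\right)^{1/k}=0.$$

By Proposition 4.1, finite termination accounts for this for at most one value of $\gamma$.

**Example.** Let $m=2$, let $\mathscr U$ be the first coordinate axis, and take

$$A=\begin{bmatrix}1/10&0&1&0\\0&1&0&0\\0&0&2&0\\0&0&0&3\end{bmatrix},\qquad r_0=\begin{bmatrix}0\\1\\1\\1\end{bmatrix}.$$

Here $(\ell_0,\ell_1,\ell_2)=(3,-3,1)$, $\nu=c=1/2$ and $\mu=3$. Every augmented cycle divides the squared residual norm by $57$. The preconditioned method gives

$$r_1^{\rm pre}=\tfrac17[-2,1,-1,1]^{\rm T},\qquad r_2^{\rm pre}=\tfrac1{133}[0,3,3,1]^{\rm T}.$$

In (6), $\|V\xi^{(k)}\|^2$ equals $1+2\cdot3^k$ for even $k$ and $1+18\cdot3^{-k}$ for odd $k$. The preconditioned cycles therefore divide the squared norm by $21,\ 133,\ 95/3,\ 815/3,\dots$, a sequence which grows like $3^k$. This method leads from the fourth cycle on.

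**Remark 4.7.** For real data, (16) also implies superlinear convergence for almost every $r_0$ in the whole space. The components $f_0\in\mathscr U\oplus\ker(T-I)$ and $f_1$ then vary independently. After a change of sign of $v_1$ if necessary, $G$ has the form in (9) with $c=\sqrt\nu\,|(f_0,u)|/\|f_0\|$. Null sets of $c$ again correspond to null sets of $r_0$. Part (b) of the proof used no property of $s_0$. In part (a), for fixed $c>0$, the factor in (18) has modulus one on only finitely many lines. Off these lines the iteration terminates or $|z_k|$ grows linearly.

**Remark 4.8.** The left preconditioner of [2] leads to $M^{-1}A$, which has the form of $B$ with $A_U^{-1}C$ in place of $C$. Preconditioned and true residuals differ by the fixed factor $M$, which is the identity on $\mathscr T$. Proposition 4.1 and Theorem 4.5 therefore hold for this method with $\gamma$ replaced by $\gamma\|A_U^{-1}u\|$.

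## 5. Concluding remark

With respect to the number of cycles, the comparison theorem of [6] is best possible. Convergence for all initial residuals passes from the preconditioned to the augmented method, but the speed of convergence does not, either in the worst case or almost everywhere.

These results do not amount to a general recommendation of the preconditioner. They assume exact arithmetic and a fixed, exactly invariant subspace. Theorem 4.5 also requires hypothesis (H), and it gives no explicit rate unless $\ell_0+\ell_1=0$. We do not know whether GMRES($m$) can converge superlinearly, without terminating, for almost every initial residual when the minimal polynomial has degree greater than $m+1$.
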